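\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PD}{\mathit{PD}}
\newcommand{\bi}{\leftrightarrow}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\mlt}{mlt}

\title{A Short Derivation of the Maximum Likelihood\\ Threshold of a Path Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood function of a Gaussian linear structural equation model
can be bounded even when there are far fewer observations than
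variables. Drton, Fox, K\"aufl and Pouliot showed how to read the
required sample size off the model's path diagram, and they proved that
smaller samples almost surely give an unbounded likelihood. We give a
short, self-contained proof of their theorem for all mixed graphs,
including those with feedback loops. At or above the threshold, one
trace inequality lets us replace the sample covariance matrix by a
multiple of the identity. Below the threshold, the likelihood diverges
along the error covariance matrices $L+tI$ as $t\downarrow0$, where $L$
is built from a rescaled graph Laplacian. The only substantial tool
from matrix theory is the spectral theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear structural equation model, the coordinates of a random
vector $X=(X_1,\dots,X_p)^T$ are tied together by the equations
\[
  X_j=\sum_{i\ne j}\lambda_{ij}X_i+\epsilon_j,\qquad j=1,\dots,p.
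\]
Collect the coefficients in a matrix $\Lambda=(\lambda_{ij})$ with zero
diagonal. If $I-\Lambda$ is invertible and
$\epsilon\sim\mathcal{N}(0,\Omega)$, then $X\sim\mathcal{N}(0,\Sigma)$
for
\begin{equation}\label{eq:sigma}
  \Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.
\end{equation}
A model is specified by requiring some entries of $\Lambda$ and
$\Omega$ to vanish. Since \citet{wright}, these zeros have been
recorded in a graph, the path diagram. \citet{dfkp} determined from
this graph how many observations are needed to keep the likelihood
bounded. The purpose of this note is to simplify the proof of their
theorem, and we keep their notation.

\subsection*{Background}

Let $\cG=(V,D,B)$ be a \emph{mixed graph} on $V=\{1,\dots,p\}$. Here
$D$ is a set of directed edges $i\to j$ and $B$ is a set of bidirected
edges $i\bi j$, always with $i\ne j$. Directed cycles are permitted,
and two nodes may be joined by edges of both types. We write
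$C_1,\dots,C_l$ for the vertex sets of the connected components of the
graph $(V,B)$ and call them the \emph{bidirected components}. For
$C\subseteq V$, put
\[
  \Pa(C)=C\cup\{k\in V: k\to i\in D\text{ for some }i\in C\}.
\]
The support of a vector $x\in\R^p$ is $\supp(x)=\{i:x_i\ne0\}$.

The set $\R^D_{\mathrm{reg}}$ consists of the real $p\times p$ matrices
$\Lambda$ such that $I-\Lambda$ is invertible and $\lambda_{ij}\ne0$
only if $i\to j\in D$. The set $\PD(B)$ consists of the positive
definite matrices $\Omega$ in which an off-diagonal entry $\omega_{ij}$
is nonzero only if $i\bi j\in B$. The covariance matrices in the model
form the image $\PD(\cG)$ of $\R^D_{\mathrm{reg}}\times\PD(B)$
under~\eqref{eq:sigma}.

\subsection*{Maximum likelihood threshold}

Let the rows of $\X\in\R^{n\times p}$ be $n\ge1$ independent draws from
an absolutely continuous distribution on $\R^p$, such as a nonsingular
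normal distribution. Set $S=\frac1n\X^T\X$. Up to an additive constant
and a positive factor, the log-likelihood function of the zero-mean
model is
\[
  \ell(\Sigma\,|\,S)=-\log\det(\Sigma)-\trace(\Sigma^{-1}S).
\]
Denote its supremum over $\PD(\cG)$ by $\hat\ell(\cG\,|\,S)$. The
\emph{maximum likelihood threshold} $\mlt_0(\cG)$ is the least $N\ge1$
such that $\hat\ell(\cG\,|\,S)<\infty$ almost surely (a.s.) for every
$n\ge N$. An unknown mean vector is treated in Remark~\ref{rem:mean}.

Probability enters the problem only once. Say that $\X$ is in
\emph{general position} if any $n$ or fewer of its columns are linearly
independent. This holds a.s., because each minor of $\X$ is a nonzero
polynomial in the entries, and the zero set of a nonzero polynomial has
Lebesgue measure zero \citep{okamoto}.

For an acyclic digraph, the likelihood factors into one regression per
node, so the threshold is the largest in-degree plus one
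\citep{lauritzen}. Feedback loops and bidirected edges both destroy
this factorization. The corresponding problem for undirected graphical
models is of a different nature; see \citet{buhl}, \citet{gross} and
the survey of \citet{bernstein}.

\subsection*{Main result}

The last sentence of the following statement is Theorem~2 of
\citet{dfkp}, in the numbering of the arXiv version.

\begin{theorem}\label{thm:main}
For a mixed graph $\cG$ with bidirected components $C_1,\dots,C_l$, put
\[
  m=\max_{j=1,\dots,l}|\Pa(C_j)|.
\]
If $\X$ is in general position, then $\hat\ell(\cG\,|\,S)$ is finite if
and only if $n\ge m$. Consequently, $\mlt_0(\cG)=m$, and
$\hat\ell(\cG\,|\,S)=\infty$ a.s.\ for every $n<m$.
\end{theorem}

\begin{example}\label{ex:graph}
The running example of \citet{dfkp} has six nodes, the directed cycle
$2\to3\to4\to2$, the further directed edges $1\to2$, $1\to3$, $3\to5$,
$4\to6$, $5\to6$, and the bidirected edges $4\bi5\bi6$. The component
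$C=\{4,5,6\}$ has $\Pa(C)=\{3,4,5,6\}$. The other components are single
nodes with at most two parents, so $m=4$.
\end{example}

The original proof is the only one we know of for general mixed graphs.
We retain three of its ingredients: the smallest eigenvalues of the
submatrices of $S$ indexed by the sets $\Pa(C_j)$, a kernel vector of
$S$ with prescribed nonzero entries, and the choice of one outgoing
edge for each parent lying outside a component. Our two matrix devices
also have precedents. The factor $(I-\Lambda)\Omega^{-1/2}$ of
$\Sigma^{-1}$ is familiar for digraphs \citep{ghassami,amendola}. Graph
Laplacians were used to construct error covariance matrices by
\citet{dfs} in a study of identifiability, and sums of rank-one
matrices supported on edges and nodes were investigated by \citet{dy}.
Our contribution is to show that these two devices can replace the rest
of the original argument.

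\subsection*{Outline}

Section~\ref{sec:upper} treats $n\ge m$ and Section~\ref{sec:lower}
treats $n<m$. Together they prove Theorem~\ref{thm:main}. Both
arguments work directly with the given graph $\cG$.
Section~\ref{sec:discussion} compares them with the original proof.

\section{Upper bound from a trace inequality}\label{sec:upper}

The matrix $S$ may be singular, but the model evaluates its quadratic
form only at sparse vectors.

\begin{theorem}\label{thm:upper}
If $\X$ is in general position and $n\ge m$, then
$\hat\ell(\cG\,|\,S)<\infty$.
\end{theorem}

\begin{proof}
For each $j$, the columns of $\X$ indexed by $\Pa(C_j)$ are linearly
independent, so the submatrix $S_{\Pa(C_j),\Pa(C_j)}$ is positive
definite. Let $c>0$ be the smallest eigenvalue occurring in these $l$
submatrices.

Take any $\Sigma\in\PD(\cG)$, written as in~\eqref{eq:sigma}. Then
$\Sigma^{-1}=\sum_i a_ia_i^T$, where $a_1,\dots,a_p$ are the columns of
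$(I-\Lambda)\Omega^{-1/2}$. The matrix $\Omega$ is block-diagonal with
blocks $C_1,\dots,C_l$, and hence so is its positive definite inverse
square root $\Omega^{-1/2}$. For $i\in C_j$, the vector $a_i$ is
therefore a linear combination of the columns of $I-\Lambda$ indexed by
$C_j$, which gives $\supp(a_i)\subseteq\Pa(C_j)$. It follows that
\begin{equation}\label{eq:trace}
  \trace(\Sigma^{-1}S)=\sum_{i=1}^p a_i^TSa_i
  \;\ge\; c\sum_{i=1}^p a_i^Ta_i=c\,\trace(\Sigma^{-1}).
\end{equation}
Let $\kappa_1,\dots,\kappa_p>0$ be the eigenvalues of $\Sigma^{-1}$.
Since $\log(c\kappa_i)\le c\kappa_i-1$, we obtain
\begin{equation}\label{eq:bound}
  \ell(\Sigma\,|\,S)\;\le\;\sum_{i=1}^p(\log\kappa_i-c\kappa_i)
  \;\le\;-p\,(1+\log c).
\end{equation}
The right-hand side does not depend on $\Sigma$.
\end{proof}

\section{Lower bound from a graph Laplacian}\label{sec:lower}

A sample that is too small satisfies a linear relation among the
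variables in some set $\Pa(C)$. We choose $\Lambda$ to turn it into a
relation among the errors in $C$, and we let $\Omega$ degenerate in
that one direction.

\begin{theorem}\label{thm:lower}
If $\X$ is in general position and $n<m$, then
$\hat\ell(\cG\,|\,S)=\infty$.
\end{theorem}

The relation is supplied by the following lemma.

\begin{lemma}\label{lem:kernel}
If $\X$ is in general position and $C$ is a bidirected component with
$|\Pa(C)|>n$, then there is a vector $q\in\R^p$ with $Sq=0$ and
$C\subseteq\supp(q)\subseteq\Pa(C)$.
\end{lemma}

\begin{proof}
Consider the vector space
$W=\{q\in\R^p:\X q=0,\ \supp(q)\subseteq\Pa(C)\}$, and let $i\in C$.
There are at least $n$ columns of $\X$ indexed by
$\Pa(C)\setminus\{i\}$, so they span $\R^n$, and column $i$ is a linear
combination of them. Thus $\{q\in W:q_i=0\}$ is a proper subspace of
$W$. A real vector space is not a finite union of proper subspaces, so
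some $q\in W$ has $q_i\ne0$ for all $i\in C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a component $C$ with $|\Pa(C)|=m$, and take $q$ from
Lemma~\ref{lem:kernel}. Let $r\in\R^p$ agree with $q$ on $C$ and vanish
elsewhere.

For each $k\in\Pa(C)\setminus C$, pick one edge $k\to i$ in $D$ with
$i\in C$ and set $\lambda_{ki}=-q_k/q_i$. Set all other entries of
$\Lambda$ to zero. Then $(\Lambda r)_k$ equals $-q_k$ for
$k\in\Pa(C)\setminus C$ and is zero for all other $k$. Moreover,
$\Lambda^2=0$, because the chosen edges start outside $C$ and end in
$C$. Hence
\begin{equation}\label{eq:lambda}
  (I-\Lambda)r=q,\qquad \det(I-\Lambda)=1,
\end{equation}
and in particular $\Lambda\in\R^D_{\mathrm{reg}}$.

Next, define a symmetric positive semidefinite matrix $L$ by its
quadratic form
\begin{equation}\label{eq:laplacian}
  x^TLx=\sum_{\substack{i\bi j\in B\\ i,j\in C}}
  \Bigl(\frac{x_i}{q_i}-\frac{x_j}{q_j}\Bigr)^2
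  +\sum_{k\notin C}x_k^2,\qquad x\in\R^p,
\end{equation}
with each edge counted once. Cross terms $x_ix_j$ occur only for edges
in $B$, so $L+tI\in\PD(B)$ for all $t>0$. As $C$ is connected, the form
vanishes exactly when $x_i/q_i$ is constant on $C$ and $x$ is zero
outside $C$. In other words, $r$ spans the kernel of $L$. So $L$ has
orthonormal eigenvectors $u_1=r/\|r\|,u_2,\dots,u_p$ with eigenvalues
$d_1=0$ and $d_2,\dots,d_p>0$.

For $t>0$, let
$\Sigma_t=(I-\Lambda)^{-T}(L+tI)(I-\Lambda)^{-1}\in\PD(\cG)$. With
$v_i=(I-\Lambda)u_i$, we have $\Sigma_t^{-1}=\sum_i v_iv_i^T/(d_i+t)$.
By~\eqref{eq:lambda}, $\det(\Sigma_t)=\prod_i(d_i+t)$ and
$Sv_1=Sq/\|r\|=0$. Therefore,
\[
  \ell(\Sigma_t\,|\,S)=-\log t
  -\sum_{i=2}^p\Bigl[\log(d_i+t)+\frac{v_i^TSv_i}{d_i+t}\Bigr].
\]
As $t\downarrow0$, the sum has a finite limit, and so
$\ell(\Sigma_t\,|\,S)\to\infty$.
\end{proof}

Since $\X$ is a.s.\ in general position, Theorems~\ref{thm:upper}
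and~\ref{thm:lower} establish all assertions of Theorem~\ref{thm:main}.

\begin{example}
Take the graph of Example~\ref{ex:graph}, and suppose that every
observation satisfies $X_3+X_4+X_5+X_6=0$, so that we may use
$q=(0,0,1,1,1,1)^T$. Picking the edge $3\to5$ gives $\lambda_{35}=-1$.
The matrix $L$ has the two diagonal blocks
\[
  L_{\{1,2,3\},\{1,2,3\}}=I,\qquad
  L_{C,C}=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix},
\]
the second being the Laplacian of the path $4\bi5\bi6$. The errors
$\epsilon_4=X_4$, $\epsilon_5=X_5+X_3$ and $\epsilon_6=X_6$ sum to zero
on the sample. Under $\Sigma_t$ their sum has variance $3t$, and
$\det(\Sigma_t)=t(1+t)^4(3+t)$.
\end{example}

\begin{remark}\label{rem:mean}
If the mean vector is a free parameter, then maximizing over it
replaces $S$ by $\frac1n(H\X)^T(H\X)$, where the $n-1$ rows of $H$ form
an orthonormal basis of the hyperplane orthogonal to $(1,\dots,1)$. For
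$n\ge2$, the matrix $H\X$ has a density and is a.s.\ in general
position, so the proofs above apply with $n-1$ in place of $n$. For
$n=1$, the centered sample covariance matrix is zero, and the
likelihood diverges along $\Sigma=tI$. The threshold for this model is
thus $m+1$, again with a.s.\ unboundedness below it.
\end{remark}

\section{Discussion}\label{sec:discussion}

For the upper bound, \citet{dfkp} complete each bidirected component to
a clique, show that the residual covariance matrices are nonsingular,
and maximize over $\Omega$. They then control $\det(I-\Lambda)$ by a
block Hadamard inequality and bound a ratio of determinants for each
component. Inequality~\eqref{eq:trace} replaces all of these steps.
Feedback loops need no attention because $\det(\Sigma)$ is never split
into factors.

For the lower bound, they first treat connected bidirected graphs.
After ordering the nodes so that all terminal segments are connected,
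they build a covariance matrix by a row-by-row recursion and perturb it
using the Woodbury identity and the matrix determinant lemma. General
graphs are reduced to this case by passing to subgraphs and invoking a
model equivalence theorem of \citet{dr}. Here the single
formula~\eqref{eq:laplacian} takes the place of the ordering, the
recursion and the rank-one update, and the identity $(I-\Lambda)r=q$
takes the place of the reduction.

The bound~\eqref{eq:bound} also says something about maximizers. The
function $\kappa\mapsto\log\kappa-c\kappa$ is bounded above and tends
to $-\infty$ at both ends of $(0,\infty)$. Along a maximizing sequence,
all eigenvalues therefore stay in a compact subinterval of
$(0,\infty)$. For $n\ge m$, the supremum is thus a.s.\ attained at a
positive definite matrix in the closure of $\PD(\cG)$. Whether this
matrix can be taken in $\PD(\cG)$ itself is a separate question, raised
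by \citet{dfkp}, which our argument does not decide.

\end{document}
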